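\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Concave representation of incomplete preferences and equilibrium existence results for generalized games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which binary relations on a compact convex subset of a Hausdorff locally convex space can be represented by a family of continuous concave criteria depending on the reference point. They are exactly the closed relations which satisfy two convexity axioms. Completeness, transitivity and interior points are not needed. We also construct a continuous operator which turns every continuous semistrictly quasiconcave function on such a set into a concave function with the same sign. The method gives equilibria, in Yuan's sense, for abstract economies with any set of agents, compact convex metrizable strategy sets, lower semicontinuous convex constraints and preferences of this kind. It also extends Shapley's method of weights to generalized multiobjective games with continuous semistrictly quasiconcave criteria. Any other continuous criterion can destroy the existence of Pareto equilibrium.
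\end{abstract}

\end{frontmatter}

\section{Introduction}

The equilibrium theorem of G. Debreu [3] for abstract economies was freed from completeness and transitivity by W. Shafer and H. Sonnenschein [20], who required instead that the strict preferences have open graphs. A. Borglin and H. Keiding [2] introduced majorized preferences. N. C. Yannelis and N. D. Prabhakar [24] and S. Toussaint [22] treated infinite dimensional strategy sets and infinitely many agents. G. X. Yuan [26] and M. Patriche [17] allowed constraints which are only lower semicontinuous, in the usual sense or in a weaker one.

Openness of the strict preference is not the usual continuity assumption for an agent with several objectives. The Pareto order of continuous criteria is closed, but its strict part need not even be lower semicontinuous. D. Schmeidler [18] showed that a nontrivial preorder on a connected space with closed weak sections and open strict sections must be complete. For this reason, the standard way to obtain Pareto equilibria is the method of L. S. Shapley [21]: the criteria are added with positive weights and the resulting scalar game is solved. This is the approach of S. Y. Wang [23], J. Yu and G. X. Yuan [25], W. K. Kim and X. P. Ding [12], and of Section 5 of [17]. S. Bade [1] developed it for incomplete preferences. The method works for concave criteria. A sum of quasiconcave functions, however, need not be quasiconcave, so a convexity hypothesis has to be imposed on the weighted sum itself. Rescaling the criteria does not remove the difficulty, since a convex preference need not have a concave utility (B. de Finetti [5], Y. Kannai [11]).

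In this paper, we show that the difficulty disappears if the criteria may depend on the point with which the comparison is made. Let $\succeq$ be a binary relation on a compact convex subset $Y$ of a Hausdorff locally convex space, and consider the following axioms:

\medskip
(C1) the set $\{y:y\succeq x\}$ is convex for each $x$;

(C2) if $y\succeq x$ and $x\not\succeq v$, then $x\not\succeq (1-t)y+tv$ for $0<t\leq 1$.
\medskip

\noindent For a closed complete preorder they amount to the convexity axiom of Debreu [4]. Unlike completeness, they are preserved under arbitrary intersections of relations. We prove that $\succeq$ is closed and satisfies (C1) and (C2) if and only if there is a family $\Phi$ of continuous functions on $Y\times Y$, concave in the second variable, such that
\begin{equation}
\begin{aligned}
y\succeq x&\iff \varphi(x,y)\geq 0\ \text{ for all }\varphi\in\Phi,\\
x\succeq y&\iff \varphi(x,y)\leq 0\ \text{ for all }\varphi\in\Phi.
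\end{aligned}
\label{rep}
\end{equation}
If $Y$ is metrizable, a countable family suffices, and its members can be added with positive weights. The dependence on $x$ cannot be avoided, even for two criteria on a three dimensional box.

The closest representation results known to us are the following. W. Shafer [19] represented complete nontransitive preferences by a continuous function of two variables. \"{O}. Evren and E. A. Ok [9], and H. Nishimura and E. A. Ok [16], represented incomplete preferences by families of continuous utilities, without concavity. J. Dubra, F. Maccheroni and E. A. Ok [6] obtained affine utilities from transitivity and the independence axiom. For one complete preference in finite dimension, concave functions which depend on a reference level are familiar from the benefit function of D. G. Luenberger [14]. That construction moves points in a fixed direction, which may be impossible inside an infinite dimensional compact set. Moreover, for an incomplete relation the set $\{v:x\not\succeq v\}$ is generally not convex. Our proof uses successive corrections instead, a device which we take from the separation theorem of D. A. Edwards [7].

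We give two applications. The first is an equilibrium theorem for abstract economies with closed incomplete preferences satisfying (C1) and (C2), an arbitrary set of agents, compact convex metrizable strategy sets and lower semicontinuous convex constraints. The second concerns multiobjective games with continuous semistrictly quasiconcave criteria. After the criteria are concavified, positive summable weights on countably many criteria always produce Pareto equilibria. For finitely many criteria, nonnegative weights produce exactly the weak Pareto equilibria. The constraints and the strict preferences in these games may be discontinuous, but discontinuous payoff functions are not treated.

Section 2 collects the notation and three lemmas. The representation theorem is proved in Section 3. Section 4 is devoted to abstract economies and Section 5 to multiobjective games.

\section{Notation and preliminary results}

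In Sections 2 and 3, $Z$ is a paracompact Hausdorff space and $Y$ is a nonempty compact convex subset of a Hausdorff locally convex space. A correspondence $T:Z\to 2^{Y}$ may have empty values and is identified with its graph. Thus $T$ is \emph{closed} if its graph is closed, and $\overline{T}$ is the correspondence whose graph is the closure of the graph of $T$. It is \emph{lower semicontinuous} if $\{z:T(z)\cap O\neq\emptyset\}$ is open for each open set $O$. It has \emph{open lower sections} if $\{z:y\in T(z)\}$ is open for each $y$. We shall often use the fact that the projection along a compact factor maps closed sets onto closed sets.

We denote by $\mathcal{C}=\mathcal{C}(Z\times Y)$ the set of continuous functions $\varphi:Z\times Y\to\mathbb{R}$ such that $\varphi(z,\cdot)$ is concave for each $z$. This set is a convex cone. It is stable under finite minima, uniform limits, and multiplication by nonnegative continuous functions of $z$. In particular, dividing by $1+\max_{y}|\varphi(z,y)|$, we can \emph{normalize} any $\varphi\in\mathcal{C}$ so that $|\varphi|\leq 1$, without changing its sign.

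\begin{definition}
A function $f:Y\to\mathbb{R}$ is \emph{semistrictly quasiconcave} if $f(p)>f(q)$ implies $f((1-t)q+tp)>f(q)$ for $0<t\leq 1$. We denote by $\mathcal{S}(Y)$ the set of continuous semistrictly quasiconcave functions on $Y$, with the uniform metric.
\end{definition}

\begin{remark}
Each $f\in\mathcal{S}(Y)$ is quasiconcave. Otherwise there are $p,q$ and a point $r$ between them with $f(p)=f(q)>f(r)$. Choose $r'$ between $p$ and $r$ with $f(r)<f(r')<f(q)$. Since $r$ lies between $r'$ and $q$, this contradicts Definition 1.
\end{remark}

We need two known results.

\begin{proposition}[{[8, Chapter I]}]
An upper semicontinuous concave function $f:Y\to[-\infty,\infty)$ is the pointwise infimum of the continuous affine functions $h$ such that $h>f$ on $Y$.
\end{proposition}

\begin{proposition}[{[22]}]
Let $(X_i)_{i\in I}$ be any family of nonempty compact convex subsets of Hausdorff topological vector spaces, and let $X=\prod_{i\in I}X_i$. Suppose that each $G_i:X\to 2^{X_i}$ has convex values and open lower sections, and that $x_i\notin G_i(x)$ for all $x$. Then there is $x\in X$ with $G_i(x)=\emptyset$ for all $i\in I$.
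\end{proposition}

In the next definition, $U(z)$ and $L(z)$ stand for the alternatives which are, respectively, at least as good and at most as good as the current one.

\begin{definition}
Two correspondences $U,L:Z\to 2^{Y}$ form a \emph{convex pair} $(U,L)$ if:

1) $U$ and $L$ are closed;

2) $U$ has convex values;

3) if $u\in U(z)$, $v\in Y\setminus L(z)$ and $0<t\leq 1$, then $(1-t)u+tv\notin L(z)$.

\noindent We put $\mathcal{C}(U,L)=\{\varphi\in\mathcal{C}:\varphi\geq 0\text{ on }U\text{ and }\varphi\leq 0\text{ on }L\}$.
\end{definition}

\begin{example}
Let $(f_j)_{j\in J}$ be continuous functions on $Z\times Y$ with $f_j(z,\cdot)\in\mathcal{S}(Y)$ for all $z$ and $j$. Then
\[
U=\bigcap_{j\in J}\{f_j\geq 0\},\qquad L=\bigcap_{j\in J}\{f_j\leq 0\}
\]
form a convex pair. To check 3), choose $j$ with $f_j(z,v)>0$. The function $f_j(z,\cdot)$ is positive at $(1-t)u+tv$, by Remark 1 if $f_j(z,u)>0$ and by Definition 1 if $f_j(z,u)=0$. When the $f_j$ are the gains in the various criteria, $U\setminus L$ is the correspondence of Pareto improvements.
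\end{example}

\begin{example}
A player chooses $x_1\in[0,1]$ and has the criteria $x_1$ and $x_1x_2$, where $x_2\in[-1,1]$ is chosen by another player. The set of Pareto improvements is $(x_1,1]$ if $x_2\geq 0$, and it is empty if $x_2<0$. This correspondence is not lower semicontinuous. The set on which it is nonempty is neither open nor closed, whereas Theorems 3--5 in [17] require one of these two properties.
\end{example}

\begin{lemma}
Let $f:Z\times Y\to[-\infty,\infty)$ be upper semicontinuous, and concave in the second variable. Let $L\subset Z\times Y$ be closed and let $c$ be a real number such that $f<c$ on $L$. Then there is $\psi\in\mathcal{C}$ with $\psi>f$ on $Z\times Y$ and $\psi<c$ on $L$.

In particular, if $K$ is a closed convex valued correspondence disjoint from a closed set $L$, there is $g\in\mathcal{C}$ with $g>1$ on $K$ and $g<0$ on $L$.
\end{lemma}

\begin{proof}
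Fix $z\in Z$. By Proposition 1 and the compactness of $L(z)$, there is a minimum $g_z$ of finitely many continuous affine functions such that $g_z>f(z,\cdot)$ on $Y$ and $g_z<c$ on $L(z)$. (If $L(z)=\emptyset$, take a large constant.) The set
\[
\{(z',y):f(z',y)\geq g_z(y)\}\cup\{(z',y)\in L:g_z(y)\geq c\}
\]
is closed. Hence the complement $O_z$ of its projection to $Z$ is an open neighbourhood of $z$. Let $(a_z)_{z\in Z}$ be a locally finite partition of unity subordinated to $(O_z)_{z\in Z}$, and put $\psi(z',y)=\sum_z a_z(z')g_z(y)$.

For the last assertion, take $f=1$ on $K$, $f=-\infty$ elsewhere, and $c=0$.
\end{proof}

For $\varphi\in\mathcal{C}$ and a closed convex valued $U$, we define $\varphi^{U}(z,y)=\varphi(z,y)$ if $U(z)=\emptyset$, and otherwise
\begin{equation}
\varphi^{U}(z,y)=\max\{t\varphi(z,v):y=(1-t)u+tv,\ u\in U(z),\ v\in Y,\ t\in[0,1]\}.
\label{env}
\end{equation}
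The maximum exists by compactness.

\begin{lemma}
Let $(U,L)$ be a convex pair and let $\varphi\in\mathcal{C}$. Then:

a) $\varphi^{U}$ is upper semicontinuous and concave in the second variable, $\varphi^{U}\geq\varphi$, and $\varphi^{U}\geq 0$ on $U$;

b) if $\psi\in\mathcal{C}$, $\psi\geq\varphi$ and $\psi\geq 0$ on $U$, then $\psi\geq\varphi^{U}$;

c) if $\varphi\leq 0$ on $L$, then $\varphi^{U}\leq 0$ on $L$;

d) if $\varphi<0$ on $L$ and $U\cap L=\emptyset$, then $\varphi^{U}<0$ on $L$.
\end{lemma}

\begin{proof}
a) The two inequalities follow by taking $t=1$ and $t=0$ in (\ref{env}). The set $\{\varphi^{U}\geq r\}$ is the union of $\{\varphi\geq r\}$ and of the projection to $Z\times Y$ of the closed set
\[
\{(z,y,u,v,t):u\in U(z),\ y=(1-t)u+tv,\ t\varphi(z,v)\geq r\}.
\]
Therefore it is closed.

To prove concavity, suppose $U(z)\neq\emptyset$. Let $y_k=(1-t_k)u_k+t_kv_k$, $k=1,2$, be optimal decompositions, and let $\lambda_1,\lambda_2\geq 0$ have sum $1$. Put $t=\sum_k\lambda_kt_k$. By convexity, there are $u\in U(z)$ and $v\in Y$ with $(1-t)u=\sum_k\lambda_k(1-t_k)u_k$ and $tv=\sum_k\lambda_kt_kv_k$. Then $\sum_k\lambda_ky_k=(1-t)u+tv$ and $t\varphi(z,v)\geq\sum_k\lambda_kt_k\varphi(z,v_k)$.

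b) For each decomposition in (\ref{env}) we have $\psi(z,y)\geq(1-t)\psi(z,u)+t\psi(z,v)\geq t\varphi(z,v)$.

c), d) Let $y\in L(z)$ with $U(z)\neq\emptyset$, and take an optimal decomposition in (\ref{env}). If $t>0$, condition 3) of Definition 2 gives $v\in L(z)$, so $t\varphi(z,v)$ has the required sign. If $t=0$, then $\varphi^{U}(z,y)=0$ and $y\in U(z)\cap L(z)$, a case which does not occur in d).
\end{proof}

A \emph{box} is a set $C\times B$, where $C\subset Z$ is closed and $B\subset Y$ is closed and convex. By local convexity, each point of $Z\times Y$ has a neighbourhood base of boxes.

\begin{lemma}
a) If $Y$ is metrizable, there is a sequence $(B_n)$ of closed convex subsets of $Y$ which contains a neighbourhood base at each point.

b) Let $F\subset Z\times Y$ be closed. Suppose that $Z$ and $Y$ are metrizable, or that $Z$ is compact and $F$ is a $G_\delta$ set. Then the complement of $F$ is a countable union of boxes.
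\end{lemma}

\begin{proof}
a) For each pair $O\subset O'$ of members of a countable base, choose a closed convex set lying between them, whenever one exists.

b) In the first case, the set $\{z:F(z)\cap B_n=\emptyset\}$ is open, so it is the union of a sequence of closed sets $C_{n,m}$. We take the boxes $C_{n,m}\times B_n$. In the second case, the complement of $F$ is open and $\sigma$-compact, so it is covered by the interiors of countably many boxes contained in it.
\end{proof}

\section{A new representation theorem}

We begin with a separation theorem. The sets $U$ and $L$ in it usually meet, so it cannot be obtained from Lemma 1 alone.

\begin{theorem}
Let $(U,L)$ be a convex pair. Then:

a) for each closed convex valued correspondence $K$ disjoint from $L$, there is $\varphi\in\mathcal{C}(U,L)$ with $\varphi>0$ on $K$;

b) for each closed set $M\subset Z\times Y$ disjoint from $U$, there is $\varphi\in\mathcal{C}(U,L)$ with $\varphi<0$ on $M$.
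\end{theorem}

\begin{proof}
a) By Lemma 1, there is $g\in\mathcal{C}$ with $g>1$ on $K$ and $g<0$ on $L$. We construct functions $\varphi_n\in\mathcal{C}$, $n\geq 1$, such that $\varphi_1\geq g$ and
\begin{equation}
\varphi_n\geq 0\text{ on }U,\qquad \varphi_n<2^{-n}\text{ on }L,\qquad \varphi_n-2^{-n}\leq\varphi_{n+1}\leq\varphi_n.
\label{ind}
\end{equation}
By Lemma 2, $g^{U}\geq 0$ on $U$ and $g^{U}\leq 0$ on $L$. Lemma 1, applied to $g^{U}$ with $c=\frac12$, gives $\varphi_1$.

Suppose that $\varphi_n$ has the first two properties in (\ref{ind}), and put
\[
f_n=(\varphi_n-2^{-n})^{U}.
\]
By Lemma 2 a) and b), $\varphi_n-2^{-n}\leq f_n\leq\varphi_n$ and $f_n\geq 0$ on $U$. By Lemma 2 c), $f_n\leq 0$ on $L$. Lemma 1 gives $\psi\in\mathcal{C}$ with $\psi>f_n$ everywhere and $\psi<2^{-n-1}$ on $L$. Put $\varphi_{n+1}=\min(\varphi_n,\psi)$. Then $f_n\leq\varphi_{n+1}\leq\varphi_n$ and $\varphi_{n+1}<2^{-n-1}$ on $L$, which completes the induction.

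By (\ref{ind}), the sequence $(\varphi_n)$ converges uniformly to some $\varphi\in\mathcal{C}(U,L)$, and $\varphi\geq\varphi_1-1\geq g-1$. Hence $\varphi>0$ on $K$.

b) By Lemma 1, there is $g\in\mathcal{C}$ with $g>1$ on $U$ and $g<0$ on $M$. We take $\varphi=\min(g,0)$.
\end{proof}

The following theorem is our main result.

\begin{theorem}
Let $Z$ be a paracompact Hausdorff space, let $Y$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $U,L:Z\to 2^{Y}$ be correspondences. The following conditions are equivalent:

1) $(U,L)$ is a convex pair;

2) there is a nonempty family $\Phi\subset\mathcal{C}$ such that
\[
U=\bigcap_{\varphi\in\Phi}\{\varphi\geq 0\}\quad\text{and}\quad L=\bigcap_{\varphi\in\Phi}\{\varphi\leq 0\}.
\]
Suppose that they hold, and that either $Z$ and $Y$ are metrizable, or $Z$ is compact and $U,L$ are $G_\delta$ sets. Then $\Phi$ can be chosen countable, and there is a single function $\varphi^{*}\in\mathcal{C}$ such that
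\begin{equation}
\varphi^{*}>0\text{ on }U\setminus L,\qquad \varphi^{*}=0\text{ on }U\cap L,\qquad \varphi^{*}<0\text{ on }L\setminus U.
\label{strict}
\end{equation}
\end{theorem}

\begin{proof}
Concave functions are semistrictly quasiconcave, so 2) implies 1) by Example 1.

Assume 1). Write the complement of $L$ as a union of boxes $K$, and the complement of $U$ as a union of boxes $M$. Let $\Phi$ consist of $0$ and of the functions given by Theorem 1 for these boxes. Each member of $\Phi$ is nonnegative on $U$ and nonpositive on $L$. At each point outside $L$ some member is positive, and at each point outside $U$ some member is negative. This proves 2).

Under the additional hypothesis, countably many boxes suffice, by Lemma 3. Normalize the members of $\Phi$ and list them as $(\varphi_n)_{n\geq 1}$. Then $\varphi^{*}=\sum_n2^{-n}\varphi_n$ satisfies (\ref{strict}).
\end{proof}

Taking $Z=Y$, $U(x)=\{y:y\succeq x\}$ and $L(x)=\{y:x\succeq y\}$, we obtain the result announced in the introduction.

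\begin{corollary}
A binary relation $\succeq$ on $Y$ has a representation (\ref{rep}) with $\Phi\subset\mathcal{C}(Y\times Y)$ if and only if it is closed and satisfies (C1) and (C2). If $Y$ is metrizable, $\Phi$ can be chosen countable.
\end{corollary}

For a single criterion no metrizability is needed, and the concave function can be chosen continuously.

\begin{theorem}
Let $Y$ be a nonempty compact convex subset of a Hausdorff locally convex space. There is a map $T$ from $\mathcal{S}(Y)$ to the set of continuous concave functions $Y\to[-1,1]$ such that:

1) $\operatorname{sign}(Tf)(y)=\operatorname{sign}f(y)$ for all $f\in\mathcal{S}(Y)$ and $y\in Y$;

2) $T$ is continuous for the uniform metrics.
\end{theorem}

\begin{proof}
The metric space $Z=\mathcal{S}(Y)$ is paracompact, and $e(f,y)=f(y)$ is continuous on $Z\times Y$. By Example 1, $U=\{e\geq 0\}$ and $L=\{e\leq 0\}$ form a convex pair. The sets $K_n=\{e\geq 1/n\}$ are closed and, by Remark 1, convex valued. Theorem 1 gives normalized functions $\varphi_n,\psi_n\in\mathcal{C}(U,L)$ with $\varphi_n>0$ on $K_n$ and $\psi_n<0$ on $\{e\leq-1/n\}$. The function $\varphi=\sum_{n\geq 1}2^{-n-1}(\varphi_n+\psi_n)$ belongs to $\mathcal{C}$ and has the same sign as $e$. Put $Tf=\varphi(f,\cdot)$. Property 2) follows from the joint continuity of $\varphi$ and the compactness of $Y$.
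\end{proof}

Theorem 2 also decides which arbitrary preference correspondences are majorized by a continuous concave criterion. Let $\xi:Z\to Y$ be a continuous map, giving the current alternative, and let $P:Z\to 2^{Y}$ be any correspondence. Let $P^{+}$ be the smallest closed convex valued correspondence containing $P$ and the graph of $\xi$. Let $P^{-}$ be the smallest correspondence which contains the graph of $\xi$ and is such that $(P^{+},P^{-})$ is a convex pair. Both exist, because the defining properties hold for $Z\times Y$ and are preserved under intersections.

\begin{corollary}
Let $Z$ and $Y$ be metrizable. There is $\varphi\in\mathcal{C}$ with $\varphi(z,\xi(z))=0$ for all $z$ and $\varphi>0$ on $P$ if and only if $P\cap P^{-}=\emptyset$.
\end{corollary}

\begin{proof}
If $P\cap P^{-}=\emptyset$, apply (\ref{strict}) to $(P^{+},P^{-})$. Conversely, given $\varphi$, we have $P^{+}\subset\{\varphi\geq 0\}$. Hence $(P^{+},\{\varphi\leq 0\})$ is a convex pair, and so $P^{-}\subset\{\varphi\leq 0\}$.
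\end{proof}

The next example, built on the idea of de Finetti [5], shows that $\varphi^{*}$ cannot be replaced by a utility function, even a quasiconcave one.

\begin{example}
Let $Y=[-1,1]\times[0,1]\times[-1,1]$, with points $(s,p,q)$. Put $u_1=s$, and let $u_2$ be the unique $t\in[-1,1]$ with $(1-p)t+pt^{3}=q$. The function $u_2$ is continuous, and $u_2-c$ has the sign of the affine function $q-(1-p)c-pc^{3}$. Hence $u_1,u_2\in\mathcal{S}(Y)$. We claim that no continuous quasiconcave $v:Y\to\mathbb{R}$ increases strictly under every Pareto improvement of $(u_1,u_2)$.

Suppose that $v$ does. Put $y^{0}=(0,\frac12,0)$ and $O=\{v>v(y^{0})\}$. The set $O$ is convex and open in $Y$, and it contains all points with $s\geq 0$, $q\geq 0$, $(s,q)\neq(0,0)$. Let $\ell$ be a nonzero linear function with $\ell\geq\ell(y^{0})$ on $O$. Necessarily $\ell=\alpha s+\beta q$ with $\alpha,\beta\geq 0$. For a small $\eta>0$, the points $(1,0,-\eta)$ and $(-\eta,0,1)$ lie in $O$. The first one gives $\alpha>0$.

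Let $0<\varepsilon\leq\frac12$. The point $(-\eta\varepsilon,0,\varepsilon)$ lies between $(0,0,0)$ and $(-\eta,0,1)$, so it belongs to the closure of $O$. The point $(-\eta\varepsilon,1,8\varepsilon^{3})$ is a Pareto improvement on it, since $u_2$ rises from $\varepsilon$ to $2\varepsilon$. Therefore this last point belongs to $O$, and $8\beta\varepsilon^{3}\geq\alpha\eta\varepsilon$. This is false for small $\varepsilon$.
\end{example}

\section{Applications to abstract economies}

From now on, $I$ is an arbitrary nonempty set of agents, each $X_i$ is a nonempty compact convex subset of a Hausdorff locally convex space, and $X=\prod_{i\in I}X_i$. We write $(x_{-i},y)$ for the profile obtained from $x$ by replacing $x_i$ with $y$. The previous results are applied with $Z=X$ and $Y=X_i$.

\begin{definition}[{[26]}]
An \emph{abstract economy} $\Gamma=(X_i,A_i,B_i,P_i)_{i\in I}$ is given by constraint correspondences $A_i,B_i:X\to 2^{X_i}$ and preference correspondences $P_i:X\to 2^{X_i}$. A profile $x$ is an \emph{equilibrium} if $x_i\in\overline{B_i}(x)$ and $A_i(x)\cap P_i(x)=\emptyset$ for every $i$.
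\end{definition}

If $A_i=B_i$ is closed, this is the usual notion. For $\varphi\in\mathcal{C}(X\times X_i)$, put
\[
E_i(\varphi)=\{x\in X:x_i\in\overline{A_i}(x)\text{ and }\varphi(x,y)\leq 0\text{ for all }y\in A_i(x)\}.
\]
The concave case is known. We include its proof, which uses the approximation technique of [26] and [17].

\begin{lemma}
Let each $A_i$ be lower semicontinuous with nonempty convex values. Then the sets $E_i(\varphi)$ are closed. If $\varphi_i\in\mathcal{C}(X\times X_i)$ and $\varphi_i(x,x_i)\leq 0$ for all $x$ and $i$, then $\bigcap_{i\in I}E_i(\varphi_i)\neq\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $\varphi(x,y)>0$ and $y\in A_i(x)$. Then $\varphi>0$ on a product $O\times O'$ of open neighbourhoods of $x$ and $y$, and $A_i(x')$ meets $O'$ for all $x'$ near $x$. This proves closedness.

Let $V=(V_i)_{i\in I}$ be a system of open absolutely convex neighbourhoods of $0$. Put $A_i^{V}(x)=(A_i(x)+V_i)\cap X_i$, and let $\Delta_i$ be the closed set $\{x:x_i\in\overline{A_i^{V}}(x)\}$. Define
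\[
G_i(x)=\begin{cases}
A_i^{V}(x)\cap\{y:\varphi_i(x,y)>0\}&\text{if }x\in\Delta_i,\\
A_i^{V}(x)&\text{if }x\notin\Delta_i.
\end{cases}
\]
Since $A_i^{V}$ has open lower sections, these correspondences satisfy the hypotheses of Proposition 2. As $A_i^{V}$ has nonempty values, it follows that the closed set
\[
Q_V=\bigcap_{i\in I}\{x\in\Delta_i:\varphi_i(x,\cdot)\leq 0\text{ on }A_i(x)\}
\]
is nonempty. The sets $Q_V$ decrease with $V$, so they have a common point $x$. By Lemma 1 in [17], $\bigcap_V\overline{A_i^{V}}(x)\subset\overline{A_i}(x)$. Hence $x\in E_i(\varphi_i)$ for all $i$.
\end{proof}

If $X$ is metrizable and the preferences are given by convex pairs, equilibrium existence now follows from (\ref{strict}). With uncountably many agents, a function as in (\ref{strict}) is no longer guaranteed. We then choose the concave functions step by step, working with minimal essential sets in the spirit of S. Kinoshita [13]. This argument needs condition 3) of Definition 2 only for strict improvements.

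\begin{theorem}
Let $\Gamma=(X_i,A_i,B_i,P_i)_{i\in I}$ be an abstract economy. Suppose that for each $i\in I$ there are closed correspondences $U_i,L_i:X\to 2^{X_i}$ such that, for all $x\in X$:

1) $A_i$ is lower semicontinuous with nonempty convex values, and $A_i(x)\subset B_i(x)$;

2) $U_i(x)$ is convex, $x_i\in L_i(x)$, and $P_i(x)\subset U_i(x)\setminus L_i(x)$;

3) if $u\in U_i(x)\setminus L_i(x)$ and $v\in X_i\setminus L_i(x)$, the segment $[u,v]$ does not meet $L_i(x)$;

4) $X_i$ is metrizable, or $L_i$ is a $G_\delta$ subset of $X\times X_i$.

\noindent Then $\Gamma$ has an equilibrium.
\end{theorem}

\begin{proof}
\emph{Step 1.} For each $i$, there are closed convex valued correspondences $D_{i,n}\subset U_i$, $n\in\mathbb{N}$, with the following property:
\begin{equation}
\begin{gathered}
\text{if }y\in P_i(x),\text{ then for some }n\\
y\in D_{i,n}(x)\ \text{ and }\ D_{i,n}(x)\cap L_i(x)=\emptyset.
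\end{gathered}
\label{cover}
\end{equation}
If $X_i$ is metrizable, intersect the values of $U_i$ with the members of the sequence given by Lemma 3 a). Otherwise, intersect $U_i$ with the boxes given by Lemma 3 b) for $F=L_i$.

Let $\mathcal{F}_i$ be the set of all $\varphi\in\mathcal{C}(X\times X_i)$ such that $\varphi\geq-1$ everywhere and $\varphi<0$ on $L_i$. It contains the constant $-1$, and $E_i(\psi)\subset E_i(\varphi)$ whenever $\psi\geq\varphi$. Put
\[
X^{0}=\bigcap_{i\in I}E_i(-1)=\{x:x_i\in\overline{A_i}(x)\text{ for all }i\}.
\]

\emph{Step 2.} We call a pair $(C,J)$, with $C\subset X^{0}$ closed and $J\subset I$, \emph{essential} if:

(i) $A_i(x)\cap P_i(x)=\emptyset$ for all $x\in C$ and $i\notin J$;

(ii) $C\cap\bigcap_{j\in J}E_j(\varphi_j)\neq\emptyset$ for every $(\varphi_j)\in\prod_{j\in J}\mathcal{F}_j$.

\noindent For $J=\emptyset$, (ii) means that $C\neq\emptyset$. The pair $(X^{0},I)$ is essential, by Lemma 4. Order the pairs by inclusion in both components. If $(C_\alpha,J_\alpha)$ is a chain of essential pairs, then $(\bigcap C_\alpha,\bigcap J_\alpha)$ satisfies (i). It also satisfies (ii): a given family $(\varphi_j)$ can be extended to each $J_\alpha$ by $-1$, and $X$ is compact. By Zorn's lemma, there is a minimal essential pair $(C,J)$.

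If $J=\emptyset$, each point of $C$ is an equilibrium. We assume that $J\neq\emptyset$ and derive a contradiction.

\emph{Step 3.} For $\varphi\in\mathcal{F}=\prod_{j\in J}\mathcal{F}_j$, write $E(\varphi)=\bigcap_{j\in J}E_j(\varphi_j)$. The \emph{support} of $\varphi$ is the set of those $j$ for which $\varphi_j$ is not the constant $-1$. A \emph{stage} is a pair $(H,\varphi)$, where $H\subset C$ is closed, $\varphi\in\mathcal{F}$ has finite support, and
\[
H\cap E(\psi)\neq\emptyset\quad\text{for all }\psi\in\mathcal{F}\text{ with }\psi\geq\varphi.
\]
For instance, $(C,-1)$ is a stage. If $(H,\varphi)$ is a stage and $\psi\geq\varphi$ is a member of $\mathcal{F}$ with finite support, then $(H\cap E(\psi),\psi)$ is a stage, because $E$ is decreasing.

Let $(H,\varphi)$ be a stage, $j\in J$ and $n\in\mathbb{N}$. We claim that there is a stage $(H',\varphi')$, with $H'\subset H$ and $\varphi'\geq\varphi$, such that each $x\in H'$ satisfies
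\begin{equation}
D_{j,n}(x)\cap L_j(x)\neq\emptyset\quad\text{or}\quad D_{j,n}(x)\cap A_j(x)=\emptyset.
\label{alt}
\end{equation}

The set $R=\{x:D_{j,n}(x)\cap L_j(x)\neq\emptyset\}$ is closed. If $(H\cap R,\varphi)$ is a stage, the claim holds. Otherwise, there is $\psi\geq\varphi$ in $\mathcal{F}$ with $H\cap R\cap E(\psi)=\emptyset$. By compactness, finitely many of the sets $E_k(\psi_k)$ already make this intersection empty. Replacing the other $\psi_k$ by $\varphi_k$, we may assume that $\psi$ has finite support.

Let $D$ be equal to $D_{j,n}$ on the closed set $H\cap E(\psi)$, and empty elsewhere. Then $D\subset U_j\setminus L_j$, so $(D,L_j)$ is a convex pair by 3). By Lemma 2 d), $\psi_j^{D}<0$ on $L_j$. Lemma 1 gives $\varphi_j'\in\mathcal{F}_j$ with $\varphi_j'>\psi_j^{D}$. In particular, $\varphi_j'\geq\psi_j$ and $\varphi_j'>0$ on $D$. Put $\varphi_k'=\psi_k$ for $k\neq j$, and $H'=H\cap E(\varphi')$. Then $(H',\varphi')$ is a stage. If $x\in H'$, the function $\varphi_j'(x,\cdot)$ is positive on $D(x)=D_{j,n}(x)$ and nonpositive on $A_j(x)$. This proves the claim.

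\emph{Step 4.} Fix $j_0\in J$ and apply the claim repeatedly, starting from $(C,-1)$. Each application adds only finitely many agents to the support. A diagonal enumeration therefore gives stages $(H_m,\varphi^{m})$, with $H_1\supset H_2\supset\dots$, and a countable set $J_0\subset J$, such that:

-- $J_0$ contains $j_0$ and the supports of all the $\varphi^{m}$;

-- for each $(j,n)\in J_0\times\mathbb{N}$, (\ref{alt}) holds throughout some $H_m$.

\noindent Put $C'=\bigcap_mH_m$. By (\ref{cover}) and (\ref{alt}), $A_j(x)\cap P_j(x)=\emptyset$ for all $x\in C'$ and $j\in J_0$. Thus $(C',J\setminus J_0)$ satisfies (i).

Let $\psi_j\in\mathcal{F}_j$ be given for $j\in J\setminus J_0$. For a fixed $m$, complete this family with $\varphi_j^{m}$, $j\in J_0$. The resulting member of $\mathcal{F}$ is at least $\varphi^{m}$, because $\varphi_j^{m}=-1$ outside $J_0$. Hence $H_m$ meets the closed set $\bigcap_{j\in J\setminus J_0}E_j(\psi_j)$. By compactness, so does $C'$. Therefore $(C',J\setminus J_0)$ is essential, contrary to the minimality of $(C,J)$.
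\end{proof}

Convex valued irreflexive preferences with open graph on metrizable sets are the particular case $U_i(x)=X_i$, $L_i(x)=X_i\setminus P_i(x)$. For closed relations we obtain the following result.

\begin{corollary}
For each $i\in I$, let $X_i$ be metrizable, let $A_i$ be lower semicontinuous with nonempty convex values, and let $\succeq_i$ be a closed reflexive relation on $X$, with asymmetric part $\succ_i$. Suppose that the restriction of $\succeq_i$ to each set $\{x_{-i}\}\times X_i$ satisfies (C1) and (C2). Then there is $x\in X$ such that, for every $i$, $x_i\in\overline{A_i}(x)$ and no $y\in A_i(x)$ satisfies $(x_{-i},y)\succ_ix$.
\end{corollary}

\begin{proof}
Apply Theorem 4 with $U_i(x)=\{y:(x_{-i},y)\succeq_ix\}$, $L_i(x)=\{y:x\succeq_i(x_{-i},y)\}$, $P_i=U_i\setminus L_i$ and $B_i=A_i$.
\end{proof}

In particular, $X_i$ may be the set of mixed strategies on a compact metric space, and the preferences need not satisfy completeness, transitivity or independence.

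The following examples, with one agent and $A(x)=B(x)=X$, show that two of the hypotheses of Theorem 4 cannot be omitted.

\begin{example}
Let $X$ be the set of probability measures on $[0,1]$, with the weak topology. Put $L(x)=\{x\}$, and let $P(x)=U(x)$ be the nonempty convex set of the measures singular to $x$. All the hypotheses hold except the closedness of $U$, and there is no equilibrium.

Here $x\mapsto X\setminus L(x)$ has an open graph and star-shaped values, but no fixed point. In finite dimension this is impossible, by the fixed point theorem for contractible values of J. F. McClendon [15]. Thus Theorem 4 cannot be deduced from the contractibility of the sets $X_i\setminus L_i(x)$ alone.
\end{example}

\begin{example}
Let $S$ be uncountable and let $X=\{x\in[0,1]^{S}:\sum_sx_s\leq 1\}$, with the product topology. Put
\[
U(x)=\{y:x_sy_s=0\text{ for all }s\},\qquad L(x)=\{y:y\leq x\},\qquad P=U\setminus L.
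\]
Both $U$ and $L$ are closed. Each $u\in P(x)$ has a positive coordinate at which $x$ vanishes, so condition 3) holds. Since $x$ has countable support, $P(x)\neq\emptyset$ for all $x$. Only condition 4) fails, and there is no equilibrium.
\end{example}

\section{Generalized multiobjective games, weighted equilibria and Pareto equilibria}

A \emph{generalized multiobjective game} is a family $G=(X_i,A_i,(u_{ij})_{j\in J_i})_{i\in I}$. Here $A_i:X\to 2^{X_i}$ is a constraint correspondence, $J_i$ is a nonempty set, and the functions $u_{ij}:X\to\mathbb{R}$ are the criteria of player $i$. We use the solution concepts of [17], written for maximizing players.

\begin{definition}
Let $x\in X$ satisfy $x_i\in\overline{A_i}(x)$ for all $i$. The profile $x$ is a \emph{Pareto equilibrium} if there are no $i$ and $y\in A_i(x)$ such that $u_{ij}(x_{-i},y)\geq u_{ij}(x)$ for all $j\in J_i$, with at least one strict inequality. It is a \emph{weak Pareto equilibrium} if there are no $i$ and $y\in A_i(x)$ for which all these inequalities are strict.
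\end{definition}

Weighted sums of the original criteria may miss all the Pareto equilibria.

\begin{example}
Let $X_1=X_2=[-1,1]$, without constraints. Player 1 has the criteria $(1+x_2)e^{x_1}$ and $(1-x_2)e^{-x_1}$. Player 2 has the single criterion $-x_1x_2$. If $x_2=\pm1$, the only efficient reply of player 1 is $x_1=x_2$, to which player 2 replies with $-x_2$. If $|x_2|<1$, every $x_1$ is efficient. Hence the set of Pareto equilibria is $\{0\}\times(-1,1)$. For $|x_2|<1$, each nonzero nonnegative combination of the criteria of player 1 is strictly convex in $x_1$, so it is not maximized at $x_1=0$.
\end{example}

We therefore apply the weights after concavification. For each $i$, fix an operator $T_i$ on $\mathcal{S}(X_i)$ as in Theorem 3. It does not depend on the game. If $u_{ij}$ is continuous, and semistrictly quasiconcave in $x_i$, put
\[
\varphi_{ij}(x,\cdot)=T_i\big(u_{ij}(x_{-i},\cdot)-u_{ij}(x)\big).
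\]
The argument of $T_i$ depends continuously on $x$ in the uniform metric. Hence $\varphi_{ij}\in\mathcal{C}(X\times X_i)$, $|\varphi_{ij}|\leq 1$, and
\begin{equation}
\operatorname{sign}\varphi_{ij}(x,y)=\operatorname{sign}\big(u_{ij}(x_{-i},y)-u_{ij}(x)\big).
\label{sign}
\end{equation}

\begin{definition}
Let each $J_i$ be countable. A \emph{weight} is a family $W=(W_{ij})$ of nonnegative numbers with $\sum_{j\in J_i}W_{ij}=1$ for each $i$. The set of \emph{$W$-equilibria} of $G$ is
\[
N(G,W)=\bigcap_{i\in I}E_i\Big(\sum_{j\in J_i}W_{ij}\varphi_{ij}\Big).
\]
\end{definition}

\begin{theorem}
Let $G$ be a generalized multiobjective game such that, for each $i\in I$:

1) $A_i$ is lower semicontinuous with nonempty convex values;

2) each $u_{ij}$ is continuous on $X$ and semistrictly quasiconcave in $x_i$;

3) $J_i$ is countable.

\noindent Then the following assertions hold.

a) For each weight $W$, the set $N(G,W)$ is nonempty and compact, and it consists of weak Pareto equilibria. If all $W_{ij}$ are positive, it consists of Pareto equilibria.

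b) If all $J_i$ are finite, the set of weak Pareto equilibria is $\bigcup_WN(G,W)$.

c) Let $(G^{\alpha})$ be a net of games with the same $X_i$, $A_i$ and $J_i$, whose criteria satisfy 2), and let $u_{ij}^{\alpha}\to u_{ij}$ uniformly for each $i$ and $j$. If $x^{\alpha}\in N(G^{\alpha},W)$ and $x^{\alpha}\to x$, then $x\in N(G,W)$.
\end{theorem}

\begin{proof}
a) The function $F_i=\sum_jW_{ij}\varphi_{ij}$ belongs to $\mathcal{C}(X\times X_i)$, and $F_i(x,x_i)=0$. By Lemma 4, $N(G,W)$ is nonempty and compact. By (\ref{sign}), $F_i(x,y)>0$ whenever $y$ strictly improves all the criteria of player $i$. If the weights are positive, the same holds for every Pareto improvement $y$.

b) Let $x$ be a weak Pareto equilibrium. By (\ref{sign}), the finitely many concave functions $\varphi_{ij}(x,\cdot)$, $j\in J_i$, are nowhere simultaneously positive on the convex set $A_i(x)$. By the theorem of K. Fan, I. Glicksberg and A. J. Hoffman [10], some convex combination of them is then nonpositive on $A_i(x)$. The coefficients of these combinations form a weight $W$ with $x\in N(G,W)$. The converse inclusion is in a).

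c) Since $\overline{A_i}$ is closed, $x_i\in\overline{A_i}(x)$. The functions $u_{ij}^{\alpha}(x_{-i}^{\alpha},\cdot)-u_{ij}^{\alpha}(x^{\alpha})$ converge uniformly to $u_{ij}(x_{-i},\cdot)-u_{ij}(x)$. The operator $T_i$ is continuous and its values are bounded by $1$, so the weighted sums $F_i^{\alpha}(x^{\alpha},\cdot)$ converge uniformly to $F_i(x,\cdot)$. Suppose that $F_i(x,y)>0$ for some $y\in A_i(x)$. Then, eventually, $F_i^{\alpha}(x^{\alpha},\cdot)$ is positive on a fixed neighbourhood of $y$, and $A_i(x^{\alpha})$ meets this neighbourhood. This contradicts $x^{\alpha}\in N(G^{\alpha},W)$.
\end{proof}

\begin{remark}
The set of Pareto equilibria need not be closed, as Example 6 shows. By a) and c), each positive weight selects a nonempty compact part of it, which depends upper semicontinuously on the criteria. In contrast with Theorems 6 and 7 in [17], no hypothesis is made on any sum of the criteria.
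\end{remark}

On metrizable strategy sets, the number of criteria does not matter for existence.

\begin{theorem}
Let $G$ satisfy conditions 1) and 2) of Theorem 5. Suppose that, for each $i\in I$, $J_i$ is countable or $X_i$ is metrizable. Then $G$ has a Pareto equilibrium.
\end{theorem}

\begin{proof}
Let $(U_i,L_i)$ be the convex pair given by Example 1 for the functions $u_{ij}(x_{-i},y)-u_{ij}(x)$, $j\in J_i$. If $J_i$ is countable, $L_i$ is a $G_\delta$ set. Apply Theorem 4 with $B_i=A_i$ and $P_i=U_i\setminus L_i$.
\end{proof}

Finally, the class of continuous criteria in these results cannot be enlarged.

\begin{theorem}
Let $Y$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $f:Y\to\mathbb{R}$ be continuous. The following conditions are equivalent:

1) $f$ is semistrictly quasiconcave;

2) there is $\varphi\in\mathcal{C}(Y\times Y)$ with $\operatorname{sign}\varphi(x,y)=\operatorname{sign}(f(y)-f(x))$ for all $x,y$;

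3) a Pareto equilibrium exists in every two-player game with $X_1=Y$ and finitely many criteria, in which the constraints are closed and lower semicontinuous with nonempty convex values, one criterion of player 1 is $f(x_1)$, and all the other criteria are continuous and affine in their owner's strategy.
\end{theorem}

\begin{proof}
Condition 1) implies 2) by Theorem 3, and it implies 3) by Theorem 5. If 2) holds and $f(p)>f(q)$, then $\varphi(q,q)=0<\varphi(q,p)$. By concavity, $\varphi(q,(1-t)q+tp)>0$ for $0<t\leq 1$, which gives 1).

Suppose that 1) fails. Then there are $p,q\in Y$ and $c\in(0,1)$ such that $f(p)>f(q)\geq f(y_c)$, where $y_s=(1-s)q+sp$. Choose a continuous affine function $\ell$ on $Y$ with $\ell(y_s)=s$. Player 2 chooses $x_2\in[-1,1]$ freely and has the criterion $x_2(c-\ell(x_1))$. Player 1 has the criteria $f(x_1)$ and $x_2\ell(x_1)$, and the constraint
\[
A_1(x)=\{y_s:\max(0,x_2)\leq s\leq\min(1,1+x_2)\}.
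\]
This game is of the type described in 3). Suppose that $(y_s,x_2)$ is a Pareto equilibrium. If $s>c$, then $x_2=-1$, which forces $s=0$. If $s<c$, then $x_2=1$, which forces $s=1$. Hence $s=c$. But $p$ is a feasible Pareto improvement on $y_c$ when $x_2\geq 0$, and $q$ is one when $x_2<0$. Therefore 3) fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem{1} S. Bade, Nash equilibrium in games with incomplete preferences, Econom. Theory 26 (2005), 309--332.

\bibitem{2} A. Borglin, H. Keiding, Existence of equilibrium actions and of equilibrium: a note on the `new' existence theorems, J. Math. Econom. 3 (1976), 313--316.

\bibitem{3} G. Debreu, A social equilibrium existence theorem, Proc. Nat. Acad. Sci. U.S.A. 38 (1952), 886--893.

\bibitem{4} G. Debreu, Theory of Value, Wiley, New York, 1959.

\bibitem{5} B. de Finetti, Sulle stratificazioni convesse, Ann. Mat. Pura Appl. 30 (1949), 173--183.

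\bibitem{6} J. Dubra, F. Maccheroni, E. A. Ok, Expected utility theory without the completeness axiom, J. Econom. Theory 115 (2004), 118--133.

\bibitem{7} D. A. Edwards, S\'{e}paration des fonctions r\'{e}elles d\'{e}finies sur un simplexe de Choquet, C. R. Acad. Sci. Paris 261 (1965), 2798--2800.

\bibitem{8} I. Ekeland, R. Temam, Convex Analysis and Variational Problems, North-Holland, Amsterdam, 1976.

\bibitem{9} \"{O}. Evren, E. A. Ok, On the multi-utility representation of preference relations, J. Math. Econom. 47 (2011), 554--563.

\bibitem{10} K. Fan, I. Glicksberg, A. J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957), 617--622.

\bibitem{11} Y. Kannai, Concavifiability and constructions of concave utility functions, J. Math. Econom. 4 (1977), 1--56.

\bibitem{12} W. K. Kim, X. P. Ding, On generalized weight Nash equilibria for generalized multiobjective games, J. Korean Math. Soc. 40 (2003), 883--899.

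\bibitem{13} S. Kinoshita, On essential components of the set of fixed points, Osaka Math. J. 4 (1952), 19--22.

\bibitem{14} D. G. Luenberger, Benefit functions and duality, J. Math. Econom. 21 (1992), 461--481.

\bibitem{15} J. F. McClendon, Minimax and variational inequalities for compact spaces, Proc. Amer. Math. Soc. 89 (1983), 717--721.

\bibitem{16} H. Nishimura, E. A. Ok, Utility representation of an incomplete and nontransitive preference relation, J. Econom. Theory 166 (2016), 164--185.

\bibitem{17} M. Patriche, Equilibrium existence results for a class of discontinuous games, arXiv:1303.6979 (2013).

\bibitem{18} D. Schmeidler, A condition for the completeness of partial preference relations, Econometrica 39 (1971), 403--404.

\bibitem{19} W. Shafer, The nontransitive consumer, Econometrica 42 (1974), 913--919.

\bibitem{20} W. Shafer, H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, J. Math. Econom. 2 (1975), 345--348.

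\bibitem{21} L. S. Shapley, Equilibrium points in games with vector payoffs, Naval Res. Logist. Quart. 6 (1959), 57--61.

\bibitem{22} S. Toussaint, On the existence of equilibria in economies with infinitely many commodities and without ordered preferences, J. Econom. Theory 33 (1984), 98--115.

\bibitem{23} S. Y. Wang, Existence of a Pareto equilibrium, J. Optim. Theory Appl. 79 (1993), 373--384.

\bibitem{24} N. C. Yannelis, N. D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, J. Math. Econom. 12 (1983), 233--245.

\bibitem{25} J. Yu, G. X.-Z. Yuan, The study of Pareto equilibria for multiobjective games by fixed point and Ky Fan minimax inequality methods, Comput. Math. Appl. 35 (1998), 17--24.

\bibitem{26} G. X.-Z. Yuan, The study of minimax inequalities and applications to economies and variational inequalities, Mem. Amer. Math. Soc. 132 (1998), no. 625.

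\end{thebibliography}

\end{document}
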